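\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,enumerate,hyperref}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Nor}{N}
\DeclareMathOperator{\Cau}{Cauchy}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\deq}{\overset{d}{=}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[The Shepp $p$-product of dependent linear forms]{Central limit theorems for the Shepp $p$-product\\ of strongly dependent linear forms}
\author{Claude}
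\date{Autonomous unpublished manuscript}

\begin{abstract}
Shepp's product $XY/\sqrt{X^2+Y^2}$ and its $p$-analogues satisfy central limit theorems, with Cauchy, normal, and exponential limits for $p=1,2,\infty$. Guo and Lim asked how far these theorems extend to dependent factors. We show that for Gaussian factors with a common mean and unit variance, they hold under \emph{arbitrary} correlations that stay away from $\pm1$ in an averaged sense. One only has to normalize by a histogram estimate of the density at zero and, for $p=1$, to center. Under the same assumption, for $p$ even or infinite, the deterministic normalization of the independent case works if and only if the mean squared correlation tends to zero. For a stationary Gaussian sequence with $\limsup|\rho_k|<1$, this means ergodicity. Both results extend to linear forms with uniformly small coefficients in i.i.d.\ variables with finite variance and a sufficiently regular density. For $p=1$ and standard Gaussian factors with nonnegative correlations, no separation from $1$ is needed: the classical Cauchy limit holds if and only if the sample mean tends to zero. As an application, we prove the Poisson statement of the local REM conjecture at fixed energy for Ising spin glasses with such i.i.d.\ couplings on any hypergraph, provided no spin flip reverses all energies.
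\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Shepp \cite{Shepp} observed that $XY/\sqrt{X^2+Y^2}$ is normal whenever $X$ and $Y$ are independent centered normal variables. Guo and Lim \cite{GuoLim} placed this operation in a family of associative products, the \emph{Shepp $p$-products}. For nonzero $x_1,\dots,x_n$ and even $p$, these are
\begin{equation}\label{eq:Sp}
S_1=\frac{1}{\sum_i x_i^{-1}},\qquad
S_p=\frac{\sgn(x_1\cdots x_n)}{\bigl(\sum_i x_i^{-p}\bigr)^{1/p}},\qquad
S_\infty=\frac{1}{\max_i x_i^{-1}} .
\end{equation}
Thus $nS_1$ is the harmonic mean, and $S_\infty$ is the smallest positive $x_i$ if there is one. From now on $S_p$ stands for $S_p(X_1,\dots,X_n)$.

Each product has a central limit theorem. Let $U_\infty\sim\Exp(1)$, and for even $p$ let $U_p$ be the symmetric random variable with
\begin{equation}\label{eq:Up}
\E\exp(-sU_p^{-p})=\exp\bigl(-2\Gamma(1-1/p)s^{1/p}\bigr),\qquad s>0 .
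\end{equation}
In particular $U_2\sim\Nor(0,1/(2\pi))$. If the $X_i$ are i.i.d.\ with a density that is continuous at zero and takes the value $\lambda>0$ there, then
\begin{equation}\label{eq:iid}
n\lambda S_p\dto U_p,\qquad p\in2\mathbb{N}\cup\{\infty\}.
\end{equation}
If the principal value of $\E X_1^{-1}$ also exists, then $nS_1$ has a Cauchy limit. The case $p=2$ is due to Quine \cite{Quine}; see also \cite{GS}. The others are in \cite[Theorems~5.1--5.3]{GuoLim}. In their concluding section, Guo and Lim ask to what extent independence can be dropped.

By \eqref{eq:Sp}, this is a question about sums and maxima of the heavy-tailed variables $X_i^{-p}$. The usual theory for such variables assumes that dependence decays. Davis \cite{Davis} obtained stable limits under mixing conditions, and verified them for a function of a stationary Gaussian sequence whose correlations satisfy $\rho_k\log k\to0$. Sly and Heyde \cite{SlyHeyde} treated functions of Gaussian sequences with polynomially decaying correlations. For the \emph{largest} values of a Gaussian sequence some rate of decay is indeed needed \cite{Berman,MY}. The Shepp product, however, is governed by the values \emph{nearest zero}, and we will see that these behave quite differently.

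We study factors of the form
\begin{equation}\label{eq:model}
X_i=\mu+\langle v_i,\xi\rangle,\qquad i=1,\dots,n,
\end{equation}
where the $v_i$ are unit vectors and $\xi$ has i.i.d.\ standardized coordinates. The coordinates are assumed to have a bounded density and a polynomially decaying characteristic function. Every Gaussian vector with a common mean and unit variances is of this form. Our one assumption on the correlations $\rho_{ij}=\langle v_i,v_j\rangle$, called \emph{separation}, is that they stay away from $\pm1$ on average. It holds if $|\rho_{ij}|\le0.99$ for all $i\ne j$. We call the array \emph{diffuse} if all coordinates of the $v_i$ tend to zero uniformly. Precise definitions are in Section~\ref{sec:arrays}. Our results are as follows.

\subsection*{Central limit theorems without weak dependence}
Let
\begin{equation}\label{eq:Ln}
L_n\coloneqq\frac{\#\{i:|X_i|\le n^{-1/2}\}}{2\sqrt n}
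\end{equation}
be the histogram estimate of the density at zero. In Section~\ref{sec:clt} we show that every separated array that is Gaussian or diffuse satisfies
\[
nL_nS_p\dto U_p,\qquad p\in2\mathbb{N}\cup\{\infty\}.
\]
There is a corresponding Cauchy limit for $p=1$ under slightly more smoothness. No stationarity, mixing, exchangeability, or smallness of correlations is assumed. Every limit law of $nS_p$ is therefore a scale mixture of the classical one, and the random scale can be read off from the sample.

\subsection*{A necessary and sufficient condition}
In Section~\ref{sec:iff} we show that for these arrays the classical theorem \eqref{eq:iid}, with the normal density as $\lambda$, holds if and only if
\begin{equation}\label{eq:weak}
\frac1{n^2}\sum_{i,j=1}^n\rho_{ij}^2\to0 .
\end{equation}
So it holds for every stationary Gaussian sequence with $\rho_k\to0$, however slowly.

\subsection*{The harmonic mean}
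Separation cannot simply be omitted when $p>1$. For $p=1$ and standard Gaussian factors with nonnegative correlations, it can. In Section~\ref{sec:p1} we show that the harmonic mean then has its classical Cauchy limit exactly when the arithmetic mean tends to zero in probability. We also give a dimension-free bound in Kolmogorov distance.

\subsection*{Energy levels of spin glasses}
The results under separation rest on one limit theorem: the points $nX_1,\dots,nX_n$ form, asymptotically, a Poisson process with random intensity $L_n$. For the energy levels of disordered systems, Poisson statistics of this kind were conjectured by Bauke and Mertens \cite{BM}. In Section~\ref{sec:rem} we deduce them, at fixed energy, for spin glasses on arbitrary hypergraphs without an energy-reversing symmetry.

\subsection*{Origin of the method}
We perturb $\xi$ without changing its law, so that the points near zero receive independent displacements. That independent displacements lead to mixed Poisson processes goes back to Dobrushin \cite{Dobrushin} and Liggett \cite{Liggett}. Biskup and Louidor \cite{BL} produced such displacements by a Gaussian perturbation of the planar free field, and Yakir and Zeitouni \cite{YZ} did so for the small values of Gaussian trigonometric polynomials. In those models the relevant points are nearly uncorrelated, whereas ours need not be. We use three further ingredients. Separation alone forces the displacements to have an approximately independent \emph{component} (Lemma~\ref{lem:noise}). A single Metropolis step gives Gaussian displacements even when $\xi$ is not Gaussian (Lemma~\ref{lem:perturb}). A second moment bound identifies the intensity (Lemma~\ref{lem:second}). We never need a density estimate for more than two of the $X_i$ at a time.

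\section{Small values of linear arrays}\label{sec:arrays}

We write $\widehat g(t)=\int e^{\ii tx}g(x)\,dx$. The standard normal density is $\phi$, and $\phi_h$ is the density of $\Nor(0,h^2)$.

\begin{definition}[Linear array]\label{def:array}
Fix $\mu\in\R$ and a bounded probability density $f$ with mean $0$ and variance $1$ such that $\widehat f(t)=O(|t|^{-\kappa})$ for some $\kappa>0$. For each $n$, let $v_1,\dots,v_n$ be unit vectors in $\R^d$, where $d$ and the vectors may depend on $n$. Let $\xi_1,\dots,\xi_d$ be i.i.d.\ with density $f$, and define $X_1,\dots,X_n$ by \eqref{eq:model}. The array is \emph{Gaussian} if $f=\phi$, and \emph{diffuse} if $\max_{i,l}|v_{il}|\to0$ as $n\to\infty$. We call it a \emph{linear array} if it is diffuse or if $\kappa>1$.
\end{definition}

Gaussian arrays satisfy $\kappa>1$. Uniform and exponential variables, for which $\kappa=1$, are allowed in diffuse arrays.

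\begin{definition}[Separation]\label{def:sep}
Let $w_{ij}\coloneqq\min\{n,(1-\rho_{ij}^2)^{-1/2}\}$. A linear array is \emph{separated} if for some $\rho_*\in(0,1)$,
\[
\Delta_n\coloneqq\frac1{n^2}\sum_{i\ne j:\ |\rho_{ij}|>\rho_*}w_{ij}\to0 .
\]
\end{definition}

The estimates $L_n$ of a separated linear array are bounded in $L^2$, by \eqref{eq:smooth} below. So every subsequence has a further subsequence along which $L_n$ converges in distribution. All our statements apply equally along subsequences.

\begin{theorem}[Mixed Poisson limit]\label{thm:cox}
Consider a separated linear array with $L_n\dto L$. Let $\chi$ be a bounded Lipschitz function on $[0,\infty)$, and let $u:\R\to\mathbb{C}$ be measurable with $|u|\le1$.
\begin{enumerate}[\upshape (i)]
\item\label{it:cox1} If $u-1$ is integrable, then
\[
\E\Bigl[\chi(L_n)\prod_{i=1}^nu(nX_i)\Bigr]\to\E\Bigl[\chi(L)\exp\Bigl(L\int_\R(u-1)\,dx\Bigr)\Bigr].
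\]
\item\label{it:cox2} If $u-\sgn$ is integrable and $L>0$ almost surely, then the left side tends to $0$.
\end{enumerate}
\end{theorem}

With $u=e^{-g}$, part \eqref{it:cox1} is the convergence of Laplace functionals. It says that $\sum_i\delta_{nX_i}$ converges in distribution to a Poisson process on $\R$ with random constant intensity $L$. Part \eqref{it:cox2} controls the sign in \eqref{eq:Sp}, which depends on all $n$ factors. The proofs of this and all later results are in Appendix~\ref{app:main}.

\section{Central limit theorems for dependent Shepp $p$-products}\label{sec:clt}

For $p=1$ we need an empirical centering as well as an empirical scale. Let
\[
\gamma_n\coloneqq\frac1n\sum_{i=1}^n\frac{1}{X_i}\I_{\{|X_i|>n^{-1/2}\}}.
\]

\begin{theorem}[Limit laws]\label{thm:limits}
Consider a separated linear array with $L_n\dto L$, where $L>0$ almost surely. For $p\in2\mathbb{N}\cup\{\infty\}$,
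\[
(L_n,\,nS_p)\dto(L,\,U_p/L),
\]
with $U_p$ independent of $L$. If $\kappa>1$, then also
\[
\Bigl(L_n,\ \frac1{nS_1}-\gamma_n\Bigr)\dto(L,\,LV),
\]
with $V\sim\Cau(0,\pi)$ independent of $L$.
\end{theorem}

For Gaussian and diffuse arrays the positivity of $L$ is automatic. This gives our main result, whose conclusion does not involve the correlations at all.

\begin{theorem}[Self-normalized central limit theorem]\label{thm:self}
Consider a separated linear array that is Gaussian or diffuse. Every subsequential limit of $L_n$ is almost surely positive, and
\[
nL_nS_p\dto U_p,\qquad p\in2\mathbb{N}\cup\{\infty\}.
\]
In particular, $\sqrt{2\pi}\,nL_nS_2\dto\Nor(0,1)$ and $nL_nS_\infty\dto\Exp(1)$. If $\kappa>1$, then
\[
\frac1{\pi L_n}\Bigl(\frac1{nS_1}-\gamma_n\Bigr)\dto\Cau(0,1).
\]
\end{theorem}

Some separation is needed. Take the Gaussian array with $\mu=0$ and $v_j=(\cos(2\pi j/n),\sin(2\pi j/n))$. Then $X_j=R\cos(\Theta-2\pi j/n)$, where $(R,\Theta)$ are the polar coordinates of $\xi$. Hence $L_n\to1/(\pi R)$ and $S_\infty\le2\pi R/n$. It follows that $\limsup nL_nS_\infty\le2$, which excludes an exponential limit.

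\section{Characterizing the classical limit}\label{sec:iff}

We now ask when $L_n$ may be replaced by a constant. Let $f_i$ be the continuous density of $X_i$, which exists for large $n$ by Lemma~\ref{lem:marg}.

\begin{theorem}[Deterministic normalization]\label{thm:weak}
Consider a separated linear array that satisfies \eqref{eq:weak} and $n^{-1}\sum_if_i(0)\to\lambda>0$. Then $L_n\to\lambda$ in probability, and $n\lambda S_p\dto U_p$ for $p\in2\mathbb{N}\cup\{\infty\}$. If moreover $\kappa>1$ and $n^{-1}\sum_i\mathrm{p.v.}\!\int f_i(x)x^{-1}dx\to\gamma$, then
\[
nS_1\dto\Cau\Bigl(\frac{\gamma}{\gamma^2+\pi^2\lambda^2},\frac{\pi\lambda}{\gamma^2+\pi^2\lambda^2}\Bigr).
\]
\end{theorem}

These are the limits of the independent case. For Gaussian and diffuse arrays there is a converse.

\begin{theorem}[Characterization]\label{thm:iff}
For a separated linear array that is Gaussian or diffuse, the following are equivalent:
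\begin{enumerate}[\upshape (i)]
\item\label{it:a} $n^{-2}\sum_{i,j}\rho_{ij}^2\to0$;
\item\label{it:b} $L_n\to\phi(\mu)$ in probability;
\item\label{it:c} $\sum_i\delta_{nX_i}$ converges in distribution to a Poisson process of intensity $\phi(\mu)$;
\item\label{it:d} $n\phi(\mu)S_p\dto U_p$ for every $p\in2\mathbb{N}\cup\{\infty\}$;
\item\label{it:e} $n\phi(\mu)S_p\dto U_p$ for some $p\in2\mathbb{N}\cup\{\infty\}$.
\end{enumerate}
\end{theorem}

For Gaussian vectors, condition \eqref{it:a} is also the condition for consistency of the empirical distribution function \cite{AS}. Under separation, then, the law of large numbers at scale $1$ already implies Poisson statistics at scale $1/n$.

A stationary Gaussian sequence with correlations $\rho_k$ is ergodic if and only if its spectral measure has no atoms \cite{Maruyama}. By Wiener's lemma this is equivalent to $n^{-1}\sum_{k\le n}\rho_k^2\to0$, and hence to \eqref{eq:weak}. If $|\rho_k|=1$, then $|\rho_{mk}|=1$ for all $m$. So $\limsup|\rho_k|<1$ implies $\sup_{k\ge1}|\rho_k|<1$, and with it separation. We obtain the following.

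\begin{corollary}[Stationary sequences]\label{cor:stat}
Let $(X_i)$ be a stationary Gaussian sequence with $\Nor(0,1)$ marginals and $\limsup_k|\rho_k|<1$. Then $nS_2\dto\Nor(0,1)$ if and only if the sequence is ergodic. The same holds for $n\phi(0)S_p\dto U_p$ with any $p\in2\mathbb{N}\cup\{\infty\}$.
\end{corollary}

\section{The Shepp $1$-product without separation}\label{sec:p1}

For $p=1$ the Cauchy limit does not depend on Poisson statistics. Its source is the preservation of Cauchy laws by Herglotz functions \cite{Letac}, which Aizenman and Warzel \cite{AW} used to obtain Cauchy limits for shift-invariant spectra. Nonnegative correlations supply a direction in which a Gaussian vector is sufficiently close to shift-invariant.

\begin{theorem}[Harmonic mean]\label{thm:harm}
For each $n$, let $(X_1,\dots,X_n)$ be Gaussian with $\Nor(0,1)$ marginals and all $\rho_{ij}\ge0$. Let $\sigma_n^2=n^{-2}\sum_{i,j}\rho_{ij}$ be the variance of the sample mean, and let $V_0\sim\Cau(0,\sqrt{2/\pi})$. Then
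\[
\sup_{x\in\R}\bigl|\Pb(nS_1\le x)-\Pb(V_0\le x)\bigr|\le C\sqrt{\sigma_n\log(e/\sigma_n)}
\]
for an absolute constant $C$. Moreover, $nS_1\dto V_0$ if and only if $\sigma_n\to0$.
\end{theorem}

For stationary sequences with $\rho_k\ge0$, the Cauchy limit is therefore equivalent to ergodicity with no further condition. The other products do not share this property.

\begin{proposition}\label{prop:counter}
There is an ergodic stationary Gaussian sequence with $\Nor(0,1)$ marginals and nonnegative correlations such that $n\phi(0)S_p\dto U_p$ fails for every $p\in2\mathbb{N}\cup\{\infty\}$.
\end{proposition}

\section{Application to energy levels of spin glasses}\label{sec:rem}

The local REM conjecture \cite{BM} predicts that, near a fixed energy, the levels of a disordered system look like those of the random energy model, in which they are independent. It was proved for number partitioning by Borgs, Chayes, Mertens, and Nair \cite{BCMN}, and for a wide class of mean-field and short-range spin glasses by Bovier and Kurkova \cite{BK}. These proofs analyze $k$-tuples of configurations for every $k$, and they also cover energies that grow with the system. Theorem~\ref{thm:iff} is limited to fixed energies. But it involves only pairs, so it needs no information on the geometry of the interactions.

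Let $\mathcal A$ be any family of $d$ distinct nonempty subsets of $\{1,\dots,N\}$. For $\sigma\in\{\pm1\}^N$ put
\[
H(\sigma)=\frac1{\sqrt d}\sum_{A\in\mathcal A}\xi_A\sigma_A,\qquad \sigma_A=\prod_{x\in A}\sigma_x .
\]
We identify configurations with the same vector $(\sigma_A)_{A\in\mathcal A}$, and let $n$ be the number of classes.

\begin{corollary}[Poisson energy levels]\label{cor:rem}
Let the $\xi_A$ be i.i.d.\ with a density $f$ as in Definition~\ref{def:array}, for any $\kappa>0$. Consider any sequence of families $\mathcal A$ with $d\to\infty$ such that no $\sigma$ has $\sigma_A=-1$ for all $A\in\mathcal A$. Then for each fixed $E\in\R$, the point process $\sum_\sigma\delta_{n(H(\sigma)-E)}$, summed over classes, converges in distribution to a Poisson process of intensity $\phi(E)$.
\end{corollary}

\begin{proof}
The array is diffuse, and $n\ge d$ because the functions $\sigma_A$ are orthogonal. Two independent uniform classes have correlation $\rho=d^{-1}\sum_A\tau_A$ with $\tau$ uniform on $\{\pm1\}^N$. Thus $\E\rho^2=1/d$, which gives \eqref{eq:weak}. Distinct classes have $\rho\ne\pm1$, so $1-\rho^2\ge2/d$. With $\rho_*=1/2$, Chebyshev's inequality gives $\Delta_n\le(4/d)\sqrt d\to0$. Now apply Theorem~\ref{thm:iff} with $\mu=-E$.
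\end{proof}

For pair interactions, the corollary covers every sequence of non-bipartite graphs whose number of edges tends to infinity.

\section{Discussion}

For separated arrays that are Gaussian or diffuse, and for $p$ even or infinite, we have determined the form of all limit laws of the Shepp $p$-product and exactly when the classical law occurs. Several questions remain open. Separation is a sufficient condition for Theorem~\ref{thm:self}, and we do not have a necessary and sufficient one. For $p=1$ we have proved a converse only when the correlations are nonnegative. We give no rates for $p>1$. Finally, our factors are linear in the underlying variables, and it would be interesting to treat nonlinear ones.

\appendix

\section{Preliminary results}\label{app:prelim}

We use two published theorems.

\begin{theorem}[Rudelson--Vershynin \cite{RV}]\label{thm:RV}
Let $\xi_1,\dots,\xi_d$ be independent with densities bounded by $K$. The orthogonal projection of $\xi$ onto any $k$-dimensional subspace has a density bounded by $(C_0K)^k$, where $C_0$ is absolute.
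\end{theorem}

\begin{theorem}[Brascamp--Lieb, in the form of Ball \cite{Ball}]\label{thm:BL}
Let $\theta_l$ be unit vectors in $\R^k$ and $c_l>0$, with $\sum_lc_l\theta_l\theta_l^{\mathsf T}=I$. For integrable $g\ge0$,
\[
\int_{\R^k}\prod_lg(\langle t,\theta_l\rangle)^{c_l}\,dt\le\Bigl(\int_\R g\Bigr)^k .
\]
\end{theorem}

For the rest of this appendix we fix a separated linear array and take $n$ large. The constants $C$ depend only on $f$, $\kappa$, and $\rho_*$. Any further dependence is shown by subscripts.

\begin{lemma}[Marginals]\label{lem:marg}
There is an $\alpha\in(0,1]$ with the following properties, where $\varphi_{ij}$ is the characteristic function of $(X_i,X_j)$.
\begin{enumerate}[\upshape (i)]
\item\label{it:m1} $X_i$ has a density $f_i\le C$ with $|f_i(x)-f_i(y)|\le C|x-y|^\alpha$.
\item\label{it:m2} If $|\rho_{ij}|\le\rho_*$, then $\int_{\R^2}(1+|t|^2)^\alpha|\varphi_{ij}(t)|\,dt\le C$.
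\item\label{it:m3} If $|\rho_{ij}|<1$, then $(X_i,X_j)$ has a density bounded by $C(1-\rho_{ij}^2)^{-1/2}$. If $\kappa>1$, then $\int|\varphi_{ij}|$ obeys the same bound.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\widehat f(t)|\le e^{-t^2/4}$ near $0$, $|\widehat f(t)|<1$ for $t\ne0$, and $\widehat f(t)=O(|t|^{-\kappa})$. Hence $|\widehat f(t)|\le(1+at^2)^{-\kappa/2}$ for all $t$, if $a>0$ is small enough.

Let $e_1,\dots,e_k$ be an orthonormal basis of the span of $v_i$ (with $k=1$) or of $v_i,v_j$ (with $k=2$). Write $(e_{1l},\dots,e_{kl})=\sqrt{c_l}\,\theta_l$ with $|\theta_l|=1$, omitting the indices with $c_l=0$. Then $\sum_lc_l\theta_l\theta_l^{\mathsf T}=I$ and $c_l\le1$. The vector $(\langle e_m,\xi\rangle)_{m\le k}$ has characteristic function $\psi(t)=\prod_l\widehat f(\sqrt{c_l}\langle t,\theta_l\rangle)$.

Suppose that $c_l\le\eta$ for all $l$ and that $\kappa-2\alpha>\eta$. We use $1+a|t|^2\le\prod_l(1+ac_l\langle t,\theta_l\rangle^2)$ and Bernoulli's inequality $1+c_lx\ge(1+\eta x)^{c_l/\eta}$ for $x\ge0$. They give
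\[
(1+a|t|^2)^\alpha|\psi(t)|\le\prod_lg(\langle t,\theta_l\rangle)^{c_l},\qquad g(s)=(1+a\eta s^2)^{-(\kappa-2\alpha)/(2\eta)} .
\]
The function $g$ is integrable, so Theorem~\ref{thm:BL} yields
\begin{equation}\label{eq:psi}
\int_{\R^k}(1+|t|^2)^\alpha|\psi(t)|\,dt\le C .
\end{equation}
If $\kappa>1$, take $\eta=1$ and $\alpha=\min\{1,(\kappa-1)/4\}$. Then \eqref{eq:psi} holds in all cases. Otherwise the array is diffuse, and we take $\eta=\alpha=\kappa/4$. If $k=1$ or $|\rho_{ij}|\le\rho_*$, then $c_l\le2\max_{i,l}v_{il}^2/(1-\rho_*)\le\eta$ for large $n$, so \eqref{eq:psi} holds in these cases.

Fourier inversion with $k=1$ gives \eqref{it:m1}. For $k=2$ we have $|\varphi_{ij}(t)|=|\psi(Tt)|$, where the matrix $T$ satisfies $|\det T|=(1-\rho_{ij}^2)^{1/2}$ and $|Tt|^2\ge(1-|\rho_{ij}|)|t|^2$. This gives \eqref{it:m2} and the second claim of \eqref{it:m3}. The first claim of \eqref{it:m3} follows from Theorem~\ref{thm:RV} by a linear change of variables with the same determinant.
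\end{proof}

\begin{lemma}[Second moment]\label{lem:second}
Let $g_1,\dots,g_n\in L^1(\R)\cap L^2(\R)$ be complex-valued with $\int g_i=0$. Put
\[
m=\frac1n\sum_{i=1}^n\int|g_i(x)||x|^\alpha dx,\qquad A=\max_i\|g_i\|_1,\qquad B=\max_i\|g_i\|_2^2 .
\]
Then
\[
\E\Bigl|\frac1n\sum_{i=1}^ng_i(X_i)\Bigr|^2\le C\Bigl(m^2+\frac Bn+\Delta_nA^2\Bigr).
\]
If $\kappa>1$, one may take $A=\max_i\|\widehat g_i\|_\infty$ instead.
\end{lemma}

\begin{proof}
Let $e_{ij}=|\E g_i(X_i)\overline{g_j(X_j)}|$. By Cauchy--Schwarz and Lemma~\ref{lem:marg}\eqref{it:m1}, $e_{ij}\le CB$ for all $i,j$. So the diagonal terms contribute at most $CB/n$.

By Lemma~\ref{lem:marg}\eqref{it:m3}, $e_{ij}\le CA^2(1-\rho_{ij}^2)^{-1/2}$. For the second choice of $A$ this follows by Fourier inversion. Hence $e_{ij}\le Cw_{ij}(A^2+B/n)$, and the pairs $i\ne j$ with $|\rho_{ij}|>\rho_*$ contribute at most $C\Delta_n(A^2+B/n)$.

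Finally, let $m_i=\int|g_i||x|^\alpha dx$. Since $\int g_i=0$, we have $|\widehat g_i(t)|\le2m_i|t|^\alpha$. If $|\rho_{ij}|\le\rho_*$, then Fourier inversion and Lemma~\ref{lem:marg}\eqref{it:m2} give $e_{ij}\le Cm_im_j$. These pairs contribute at most $Cm^2$.
\end{proof}

Let $K_n(x)=\frac12\sqrt n\,\I_{\{|x|\le n^{-1/2}\}}$, so that $L_n=n^{-1}\sum_iK_n(X_i)$. Let $L_{n,h}=n^{-1}\sum_i\phi_h(X_i)$. Lemma~\ref{lem:second} with $g_i=K_n-\phi_h$ gives, for each $h>0$,
\begin{equation}\label{eq:smooth}
\limsup_{n\to\infty}\E|L_n-L_{n,h}|^2\le Ch^{2\alpha}.
\end{equation}
In particular $L_n$ is bounded in $L^2$.

The next lemma removes the strong common factors from the array. Its point is that a fixed amount of variance remains, however many factors are removed.

\begin{lemma}[Residual variance]\label{lem:noise}
Let $c=(1-\rho_*)/3$ and fix $\delta>0$. For each $n$ there is an orthogonal projection $P$ on $\R^d$ such that $a_i=Pv_i$ and $b_i=v_i-a_i$ satisfy
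\[
\frac1{n^2}\sum_{i,j}|\langle b_i,b_j\rangle|\le\delta,\qquad\#\{i:|b_i|^2<c\}=o(n).
\]
\end{lemma}

\begin{proof}
The matrix $Q=n^{-1}\sum_iv_iv_i^{\mathsf T}$ has trace $1$. Let $P$ project onto the span of its eigenvectors with eigenvalues above $\delta^2$, so that $P$ has rank at most $\delta^{-2}$. The sum of the squares of the other eigenvalues equals $n^{-2}\sum_{i,j}\langle b_i,b_j\rangle^2$ and is at most $\delta^2$. The first claim follows by Cauchy--Schwarz.

Partition the unit ball of the range of $P$ into at most $N$ sets of diameter at most $\sqrt c$, where $N$ depends only on $c$ and $\delta$. Suppose that $|b_i|^2<c$ and $|b_j|^2<c$, and that $a_i,a_j$ lie in the same set. Then $|v_i-v_j|^2\le c+4c$, so $\rho_{ij}\ge1-5c/2>\rho_*$. If $k$ indices have $|b_i|^2<c$, there are at least $k^2/N-k$ such ordered pairs with $i\ne j$. As $w_{ij}\ge1$, we get $k^2/N-k\le n^2\Delta_n$. Hence $k=o(n)$.
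\end{proof}

\begin{lemma}[Invariant perturbation]\label{lem:perturb}
Fix $M\ge1$. Let $G\sim\Nor(0,I_d)$ be independent of $\xi$, and put $Y_i=\langle v_i,G\rangle$. There are a random vector $X'\deq X$ and numbers $\omega_n\to0$ such that
\[
nX_i'=nX_i+MY_i-MR_i,
\]
where $\E R_i^2\le1$ and $\E[R_i^2\I_{\{|X_i'|\le t\}}]\le\omega_nt$ for all $i$ and all $t>0$.
\end{lemma}

\begin{proof}
Let $\varepsilon=M/n$. Independently for each $l$, put $\xi_l'=\xi_l+\varepsilon G_l$ with conditional probability $\min\{1,f(\xi_l+\varepsilon G_l)/f(\xi_l)\}$, and put $\xi_l'=\xi_l$ otherwise. This Metropolis step preserves $f$, so $\xi'\deq\xi$. Let $X_i'=\mu+\langle v_i,\xi'\rangle$.

The stated identity holds with $R_i=\sum_lv_{il}\zeta_l$, where $\zeta_l=G_l-(\xi_l'-\xi_l)/\varepsilon$. The variable $\zeta_l$ has mean zero. It equals $G_l$ if the step is rejected and $0$ otherwise. The pairs $(\xi_l',\zeta_l)$ are i.i.d. Put
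\[
\beta_n(x)=\E\bigl[G_1^2\bigl(f(x)-f(x+\varepsilon G_1)\bigr)_+\bigr].
\]
Then $\E[\zeta_l^2\I_{\{\xi_l'\in D\}}]=\int_D\beta_n$ for every Borel set $D$. In particular $\E\zeta_l^2=\|\beta_n\|_1\le1$, and $\|\beta_n\|_1\to0$ by continuity of translation in $L^1$.

Fix $i$. For a set $J$ of coordinates, let $R_J=\sum_{l\in J}v_{il}\zeta_l$. Suppose that $\sum_{l\notin J}v_{il}^2\ge1/4$. Then $\sum_{l\notin J}v_{il}\xi_l'$ has a density bounded by $C$, by Theorem~\ref{thm:RV}. Conditioning on the coordinates in $J$ gives
\begin{equation}\label{eq:RJ}
\E\bigl[R_J^2\I_{\{|X_i'|\le t\}}\bigr]\le Ct\,\E R_J^2\le Ct\|\beta_n\|_1 .
\end{equation}
If $\max_lv_{il}^2\le1/2$, we may choose $J$ with $\sum_{l\in J}v_{il}^2\in[1/4,3/4]$. Then \eqref{eq:RJ} applies to both $J$ and its complement, and $R_i^2\le2R_J^2+2R_{J^c}^2$ gives the claim.

Otherwise $v_{il}^2>1/2$ for some $l$. For large $n$ this cannot happen in a diffuse array, so $\kappa>1$. We may then take $f$ uniformly continuous, and $\|\beta_n\|_\infty\to0$. The bound \eqref{eq:RJ} applies to the complement of $\{l\}$. Given the other coordinates, the event $|X_i'|\le t$ confines $\xi_l'$ to an interval of length at most $2\sqrt2\,t$. Hence $\E[\zeta_l^2\I_{\{|X_i'|\le t\}}]\le2\sqrt2\,t\|\beta_n\|_\infty$, and the claim follows again.
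\end{proof}

\section{Main proofs}\label{app:main}

\subsection{Proofs in Section~\ref{sec:arrays}}

\begin{proof}[Proof of Theorem~\ref{thm:cox}]
We repeatedly use $|\prod_iy_i-\prod_iz_i|\le\sum_i|y_i-z_i|$ for numbers of modulus at most $1$. We also use that the exponential function is $1$-Lipschitz on the left half-plane.

The density of $nX_i$ is at most $C/n$, and $\E L\le C$. So replacing $u$ by $\tilde u$, with $|\tilde u|\le1$, changes each side by at most $C\|u-\tilde u\|_1$. By truncating and mollifying, we may assume that $u$ is smooth and that outside some interval $[-K,K]$ it equals $1$ in case \eqref{it:cox1} and $\sgn$ in case \eqref{it:cox2}. We also assume $|\chi|\le1$, and write $\Pi(x)=\prod_iu(x_i)$. Fix $M\ge1$ and $\delta>0$.

\emph{Step 1: adding a Gaussian displacement.} With $Y$ as in Lemma~\ref{lem:perturb}, we claim that
\begin{equation}\label{eq:step1}
\E[\chi(L_n)\Pi(nX)]-\E[\chi(L_n)\Pi(nX+MY)]\to0 .
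\end{equation}
The first term equals $\E[\chi(L_n')\Pi(nX')]$, where $L_n'$ is computed from $X'$. If $K_n(X_i')\ne K_n(X_i)$, then either $X_i$ is within $n^{-2/3}$ of $\pm n^{-1/2}$, or $|X_i'-X_i|>n^{-2/3}$. By the density bound and Chebyshev's inequality, this has probability at most $CM^2n^{-2/3}$. Hence $\E|L_n'-L_n|\le CM^2n^{-1/6}\to0$.

Next let $t=(K+M)/n$. The difference $u(nX_i')-u(nX_i'+MR_i)$ vanishes unless $|nX_i'|\le K+M|R_i|$. Splitting according to the size of $R_i$, we get
\begin{align*}
\E|u(nX_i')-u(nX_i+MY_i)|
&\le M\|u'\|_\infty\E\bigl[|R_i|\I_{\{|X_i'|\le t\}}\bigr]+2\sum_{k\ge0}\Pb\bigl(|R_i|>2^k,\ |X_i'|\le2^{k+1}t\bigr)\\
&\le CM\|u'\|_\infty\sqrt{\omega_n}\,t+8\omega_nt .
\end{align*}
Here we used Lemma~\ref{lem:perturb} with Cauchy--Schwarz for the first term and with Markov's inequality for the second. The bound is $o(1/n)$ uniformly in $i$. Summing over $i$ proves \eqref{eq:step1}.

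\emph{Step 2: extracting independent noise.} Take $c$, $a_i$, $b_i$ from Lemma~\ref{lem:noise}. Let $a_i'=a_i$ if $|b_i|^2\ge c$ and $a_i'=0$ otherwise, so that $|a_i'|^2\le1-c$. There is then a centered Gaussian vector $Z$ with variances $1-c$ and covariances $\rho_{ij}'=\langle a_i',a_j'\rangle$ for $i\ne j$. Let $Y'=Z+\sqrt c\,W$ with $W\sim\Nor(0,I_n)$, where $X,Y,Z,W$ are independent.

Both $Y$ and $Y'$ have unit variances. Let $Y^\tau=\sqrt\tau\,Y+\sqrt{1-\tau}\,Y'$. The Gaussian interpolation formula, applied conditionally on $X$, gives
\begin{multline*}
\bigl|\E[\chi(L_n)\Pi(nX+MY)]-\E[\chi(L_n)\Pi(nX+MY')]\bigr|\\
\le\frac{M^2}2\sum_{i\ne j}|\rho_{ij}-\rho_{ij}'|\int_0^1\E\bigl|u'(nX_i+MY_i^\tau)\,u'(nX_j+MY_j^\tau)\bigr|\,d\tau .
\end{multline*}
Condition the last expectation on $Y^\tau$. It is at most $C\|u'\|_2^2/n$ by Cauchy--Schwarz, and at most $C\|u'\|_1^2n^{-2}(1-\rho_{ij}^2)^{-1/2}$ by Lemma~\ref{lem:marg}\eqref{it:m3}. So it is at most $C_uw_{ij}/n^2$. The pairs with $|\rho_{ij}|>\rho_*$ therefore contribute at most $C_uM^2\Delta_n$. For the other pairs $w_{ij}\le C$, and $n^{-2}\sum_{i\ne j}|\rho_{ij}-\rho_{ij}'|\le\delta+o(1)$ by Lemma~\ref{lem:noise}.

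Let $s=M\sqrt c$, $\bar u=u*\phi_s$, and $T_i=nX_i+MZ_i$. Integrating out $W$ and using \eqref{eq:step1}, we obtain
\begin{equation}\label{eq:step2}
\limsup_{n\to\infty}\Bigl|\E[\chi(L_n)\Pi(nX)]-\E\Bigl[\chi(L_n)\prod_i\bar u(T_i)\Bigr]\Bigr|\le C_uM^2\delta .
\end{equation}

\emph{Step 3: identifying the intensity.} Let $k\in L^1\cap L^2$ with $\int|k||x|^\alpha dx<\infty$. We claim that
\begin{equation}\label{eq:step3}
\limsup_{n\to\infty}\E\Bigl|\sum_ik(T_i)-L_n\int k\Bigr|^2\le C\|k\|_2^2,
\end{equation}
where $C$ does not depend on $k$, $M$, or $\delta$. Condition on $Z$ and apply Lemma~\ref{lem:second} to
\[
g_i(x)=nk(nx+MZ_i)-K_n(x)\int k .
\]
We have $A\le2\|k\|_1$, $B\le2n\|k\|_2^2+\sqrt n\|k\|_1^2$, and $m\le C_{k,M}n^{-\alpha/2}(1+n^{-1}\sum_i|Z_i|)$. Taking expectations over $Z$ proves \eqref{eq:step3}.

\emph{Step 4: conclusion.} In case \eqref{it:cox1}, let $k=\bar u-1=(u-1)*\phi_s$. Then $\int k=\int(u-1)$ and $\|k\|_2^2\le\|u-1\|_1^2\|\phi_s\|_2^2\le C_u/M$. Since $|\bar u|\le1$, we have $\operatorname{Re}k\le0$ and $|1+k-e^k|\le|k|^2$. Therefore
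\[
\E\Bigl|\prod_i\bar u(T_i)-\exp\sum_ik(T_i)\Bigr|\le\sum_i\E|k(T_i)|^2\le C_u/M .
\]
Together with \eqref{eq:step2} and \eqref{eq:step3}, this yields
\[
\limsup_{n\to\infty}\Bigl|\E[\chi(L_n)\Pi(nX)]-\E\bigl[\chi(L_n)e^{L_n\int(u-1)}\bigr]\Bigr|\le C_u\bigl(M^2\delta+M^{-1/2}\bigr).
\]
Let $\delta\to0$ and then $M\to\infty$. As $L_n\dto L$, this proves \eqref{it:cox1}.

In case \eqref{it:cox2}, for $|x|\le s$ and large $M$,
\[
|\bar u(x)|\le\int_{-1}^1\phi+\frac{\|u-\sgn\|_1}{s}\le\frac34 .
\]
Hence $|\prod_i\bar u(T_i)|\le(3/4)^N$, where $N=\#\{i:|T_i|\le s\}$. Apply \eqref{eq:step3} with $k=\I_{[-s,s]}/(2s)$. For any $\ell>0$, Chebyshev's inequality gives
\[
\limsup_{n\to\infty}\E(3/4)^N\le\Pb(L\le2\ell)+\frac{C}{s\ell^2}+(3/4)^{2s\ell}.
\]
Insert this in \eqref{eq:step2}, and let $\delta\to0$, $M\to\infty$, and $\ell\to0$, in that order.
\end{proof}

\subsection{Proofs in Section~\ref{sec:clt}}

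\begin{proof}[Proof of Theorem~\ref{thm:limits}]
For $p=\infty$, take $u=1-\I_{(0,t]}$ in Theorem~\ref{thm:cox}\eqref{it:cox1}. We get
\[
\E\bigl[\chi(L_n)\I_{\{0<nS_\infty\le t\}}\bigr]\to\E\bigl[\chi(L)(1-e^{-tL})\bigr],\qquad t>0 .
\]
Since $L>0$ almost surely, this is the claim.

For even $p$, let $Q_n=(nS_p)^{-p}=\sum_i(nX_i)^{-p}$. Note that $\int(1-e^{-sx^{-p}})\,dx=2\Gamma(1-1/p)s^{1/p}$. Apply the two parts of Theorem~\ref{thm:cox} to $e^{-sx^{-p}}$ and $\sgn(x)e^{-sx^{-p}}$, with $\chi(x)=e^{-rx}$. Adding and subtracting the results, and using \eqref{eq:Up}, we find for either sign that
\[
\E\bigl[e^{-rL_n-sQ_n}\I_{\{\pm S_p>0\}}\bigr]\to\tfrac12\E\exp\bigl(-rL-s(U_p/L)^{-p}\bigr),\qquad r,s>0 .
\]
The claim follows from the continuity theorem for Laplace transforms.

For $p=1$, fix $K>0$. For large $n$,
\[
\frac1{nS_1}-\gamma_n=\sum_i\frac{\I_{\{|nX_i|\le K\}}}{nX_i}+\frac1n\sum_ig(X_i),\qquad g(x)=\frac1x\I_{\{K/n<|x|\le n^{-1/2}\}} .
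\]
The function $g$ is odd, $\|g\|_2^2\le2n/K$, and $\int|g||x|^\alpha dx\to0$. Also $\|\widehat g\|_\infty\le C$, because the sine integral is bounded. By Lemma~\ref{lem:second}, the second sum has mean square at most $C/K+o(1)$. For the first sum, apply Theorem~\ref{thm:cox}\eqref{it:cox1} to $u(x)=\exp(\ii tx^{-1}\I_{\{|x|\le K\}})$. As $K\to\infty$,
\[
\int(u-1)\,dx=-\int_{-K}^K\bigl(1-\cos(t/x)\bigr)\,dx\to-\pi|t| .
\]
Hence $\E[\chi(L_n)\exp(\ii t(1/(nS_1)-\gamma_n))]\to\E[\chi(L)e^{-\pi|t|L}]$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:self}]
It suffices to prove that every subsequential limit of $L_n$ is positive. Indeed, every subsequence then has a further subsequence to which Theorem~\ref{thm:limits} applies, and the self-normalized limit is the same for all of them.

Suppose first that the array is Gaussian. Fix $\eta,h,\delta\in(0,1)$, and take $P,a_i,b_i$ from Lemma~\ref{lem:noise}. The Gaussian Poincar\'e inequality, applied conditionally on $P\xi$, gives
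\[
\var(L_{n,h}\mid P\xi)\le\|\phi_h'\|_\infty^2\,\frac1{n^2}\sum_{i,j}|\langle b_i,b_j\rangle|\le C_h\delta .
\]
Put $m_i=\mu+\langle a_i,\xi\rangle$ and $h_i^2=|b_i|^2+h^2$. Then $\E(L_{n,h}\mid P\xi)=n^{-1}\sum_i\phi_{h_i}(m_i)$. By Markov's inequality, with probability at least $1-\eta$ we have $n^{-1}\sum_im_i^2\le D\coloneqq(1+\mu^2)/\eta$. On this event at least half of the indices have $m_i^2\le2D$. For large $n$, at least $n/3$ of them also have $c\le h_i^2\le2$. Thus
\[
\E(L_{n,h}\mid P\xi)\ge\frac{e^{-D/c}}{3\sqrt{4\pi}}\eqqcolon3\ell ,
\]
where $\ell$ does not depend on $h$ or $\delta$. By \eqref{eq:smooth} and Chebyshev's inequality,
\[
\limsup_{n\to\infty}\Pb(L_n<\ell)\le\eta+\frac{C_h\delta+Ch^{2\alpha}}{\ell^2}.
\]
Let $\delta\to0$ and then $h\to0$. Any subsequential limit $L$ satisfies $\Pb(L=0)\le\eta$, and $\eta$ was arbitrary.

Suppose now that the array is diffuse. Let $\widetilde X$, $\widetilde L_n$, $\widetilde L_{n,h}$ belong to the Gaussian array with the same $\mu$ and $v_i$, which is also separated. Fix $k$ and choose indices $i_1,\dots,i_k$ for each $n$. Along any subsequence on which their correlation matrix converges, $(X_{i_1},\dots,X_{i_k})$ and $(\widetilde X_{i_1},\dots,\widetilde X_{i_k})$ have the same normal limit, by Lindeberg's theorem. Hence
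\[
\max_{i_1,\dots,i_k}\Bigl|\E\prod_{m=1}^k\phi_h(X_{i_m})-\E\prod_{m=1}^k\phi_h(\widetilde X_{i_m})\Bigr|\to0,
\]
and so $\E L_{n,h}^k-\E\widetilde L_{n,h}^k\to0$. Both variables lie in $[0,1/h]$. Polynomial approximation therefore gives $\E\chi(L_{n,h})-\E\chi(\widetilde L_{n,h})\to0$ for every bounded Lipschitz $\chi$. Letting $h\to0$ in \eqref{eq:smooth}, we conclude that
\begin{equation}\label{eq:transfer}
\E\chi(L_n)-\E\chi(\widetilde L_n)\to0 .
\end{equation}
Thus $L_n$ and $\widetilde L_n$ have the same subsequential limits.
\end{proof}

\subsection{Proofs in Section~\ref{sec:iff}}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $q$ be a smooth real function with $|q'|,|q''|\le D$, and put $F(\xi)=n^{-1}\sum_iq(X_i)$. We first show that $\var F\to0$. Let $c_l=n^{-1}\sum_iv_{il}^2$ be the diagonal entries of $Q=n^{-1}\sum_iv_iv_i^{\mathsf T}$. Then $\sum_lc_l=1$ and $\sum_lc_l^2\le\operatorname{tr}Q^2=n^{-2}\sum_{i,j}\rho_{ij}^2\to0$. Moreover,
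\[
|\partial_lF|\le D\sqrt{c_l},\qquad|\partial_l^2F|\le Dc_l,\qquad|\nabla F|^2\le\frac{D^2}{n^2}\sum_{i,j}|\rho_{ij}|\to0 .
\]
Let $\zeta$ be the difference of two independent copies of $\xi_1$, and fix $T>0$. Apply the Efron--Stein inequality. When a resampled coordinate moves by at most $T$, use Taylor's formula; otherwise use the bound on $\partial_lF$. This gives
\[
\var F\le T^2\E|\nabla F|^2+D^2T^4\sum_lc_l^2+D^2\E\bigl[\zeta^2\I_{\{|\zeta|>T\}}\bigr].
\]
Letting $n\to\infty$ and then $T\to\infty$, we get $\var F\to0$.

Taking $q=\phi_h$ and letting $h\to0$ in \eqref{eq:smooth} shows that $\var L_n\to0$. By Lemma~\ref{lem:marg}\eqref{it:m1}, $\E L_n\to\lambda$. So $L_n\to\lambda$ in probability, and Theorem~\ref{thm:limits} gives the claim for $p>1$.

For $p=1$, take $q(x)=(1-e^{-x^2/h^2})/x$ and $g(x)=x^{-1}\I_{\{|x|>n^{-1/2}\}}-q(x)$. The function $g$ is odd and integrable. For fixed $h$ we have $\|g\|_2^2=O(\sqrt n)$ and $\int|g||x|^\alpha dx\le Ch^\alpha+o(1)$. Also $\|\widehat g\|_\infty\le C_h$, since $g$ differs from $x^{-1}\I_{\{n^{-1/2}<|x|\le1\}}$ by an integrable function that does not depend on $n$. Lemma~\ref{lem:second} gives $\limsup\E|\gamma_n-F|^2\le Ch^{2\alpha}$. Hence $\var\gamma_n\to0$. By Lemma~\ref{lem:marg}\eqref{it:m1}, $\E\gamma_n\to\gamma$. Theorem~\ref{thm:limits} now yields $1/(nS_1)\dto\Cau(\gamma,\pi\lambda)$, and we take reciprocals.
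\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
By Theorems~\ref{thm:cox} and \ref{thm:limits}, \eqref{it:b} implies \eqref{it:c} and \eqref{it:d}. Clearly \eqref{it:d} implies \eqref{it:e}.

Assume \eqref{it:c} or \eqref{it:e}, and let $L$ be a subsequential limit of $L_n$. It is positive by Theorem~\ref{thm:self}. Under \eqref{it:c}, or under \eqref{it:e} with $p=\infty$, compute the limiting probability that no $nX_i$ lies in $(0,t]$. Under \eqref{it:e} with even $p$, compute the limiting Laplace transform of $(nS_p)^{-p}$. In each case Theorem~\ref{thm:cox} gives $\E e^{-tL}=e^{-t\phi(\mu)}$ for all $t>0$. So $L=\phi(\mu)$, and \eqref{it:b} holds.

It remains to show that \eqref{it:a} and \eqref{it:b} are equivalent. By \eqref{eq:transfer} we may assume that the array is Gaussian. Then \eqref{it:a} implies \eqref{it:b} by Theorem~\ref{thm:weak}.

Conversely, the Hermite polynomials $H_2(x)=x^2-1$ and $H_4(x)=x^4-6x^2+3$ have no common zero. Choose $k\in\{2,4\}$ with $H_k(\mu)\ne0$, and let $F_n=n^{-1}\sum_jH_k(X_j-\mu)$. Since $\E[H_k(X_j-\mu)\mid X_i]=\rho_{ij}^kH_k(X_i-\mu)$, we have
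\[
\E[L_nF_n]=\bigl(\phi(\mu)H_k(\mu)+o(1)\bigr)\frac1{n^2}\sum_{i,j}\rho_{ij}^k .
\]
The variables $F_n$ are centered and bounded in $L^4$. Under \eqref{it:b}, $L_n\to\phi(\mu)$ in $L^{4/3}$, because $L_n$ is bounded in $L^2$. H\"older's inequality gives $\E[L_nF_n]\to0$. Hence $n^{-2}\sum_{i,j}\rho_{ij}^k\to0$, which implies \eqref{it:a}.
\end{proof}

\subsection{Proofs in Section~\ref{sec:p1}}

\begin{proof}[Proof of Theorem~\ref{thm:harm}]
In this proof all constants are absolute. Write $X_j=\langle v_j,\xi\rangle$ with $\xi$ standard Gaussian, $\sigma=\sigma_n$, and $T=1/(nS_1)=n^{-1}\sum_jX_j^{-1}$. We will use
\begin{equation}\label{eq:resolvent}
\frac1{x-\ii y}=\ii\int_0^\infty e^{-\ii sx-sy}\,ds,\qquad y>0 .
\end{equation}

\emph{The bound.} The vector $e=(n\sigma)^{-1}\sum_jv_j$ has unit length. The numbers $s_j=\langle v_j,e\rangle=(n\sigma)^{-1}\sum_k\rho_{jk}$ are positive and have mean $\sigma$. So
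\[
F(z)=\frac1n\sum_{j=1}^n\frac1{X_j-s_jz}
\]
maps the upper half-plane into itself. Let $\eta\in(0,1]$, and let $V\sim\Cau(0,\eta)$ be independent of $\xi$. For $t>0$ the function $e^{\ii tF}$ is bounded and holomorphic on the upper half-plane. Poisson's formula gives $\E(e^{\ii tF(V)}\mid\xi)=e^{\ii t\Lambda}$, where $\Lambda=F(\ii\eta)$. Thus, given $\xi$, we have $F(V)\sim\Cau(\operatorname{Re}\Lambda,\operatorname{Im}\Lambda)$.

On the other hand, $F(V)$ is $T$ evaluated at $\xi-Ve$. The total variation distance between the laws of $\xi$ and $\xi-Ve$ is at most $\E\min(1,|V|)\le C\eta(1+\log(1/\eta))$.

Let $\Lambda_0=\ii\sqrt{\pi/2}$. By \eqref{eq:resolvent}, $|\E(X_j-\ii y)^{-1}-\Lambda_0|\le y$, so $|\E\Lambda-\Lambda_0|\le\eta\sigma$. Also $\E|X_j-\ii y|^{-2}\le\sqrt{\pi/2}/y$. Expansion in Hermite polynomials shows that the correlation between any square-integrable functions of $X_j$ and of $X_k$ is at most $\rho_{jk}$ in modulus. Hence
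\[
\E|\Lambda-\E\Lambda|^2\le\frac C{\eta n^2}\sum_{j,k}\frac{\rho_{jk}}{\sqrt{s_js_k}}\le\frac C{\eta n^2}\sum_{j,k}\frac{\rho_{jk}}{s_j}=\frac{C\sigma}\eta .
\]

Let $h_x(z)$ be the distribution function of $\Cau(\operatorname{Re}z,\operatorname{Im}z)$ at $x$. It is harmonic in $z$ with values in $[0,1]$. So its first and second derivatives near $\Lambda_0$ are bounded uniformly in $x$. Consequently it differs from its first-order Taylor polynomial at $\Lambda_0$ by at most $C|z-\Lambda_0|^2$ on the whole upper half-plane. It follows that $|\E h_x(\Lambda)-h_x(\Lambda_0)|\le C\sigma/\eta$, and therefore
\[
\sup_x|\Pb(T\le x)-h_x(\Lambda_0)|\le C\bigl(\eta(1+\log(1/\eta))+\sigma/\eta\bigr).
\]
Choose $\eta=\sqrt{\sigma/(1+\log(1/\sigma))}$. Passing to reciprocals at most doubles the Kolmogorov distance, so the stated bound follows.

\emph{The converse.} For $y>0$ and $t\ge0$, let $T_y=n^{-1}\sum_j(X_j-\ii y)^{-1}$ and $\psi_y(t)=\E e^{\ii tT_y}$. Up to a factor of modulus one, $\psi_y'''(t)$ is the average over $j,k,l$ of $\E g(\xi)$, where
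\[
g(\xi)=\frac{e^{\ii tT_y}}{(X_j-\ii y)(X_k-\ii y)(X_l-\ii y)} .
\]
Let $b=v_j+v_k+v_l$. Since $\langle v_m,b\rangle\ge0$ for all $m$, the function $z\mapsto g(\xi-zb)$ is bounded and holomorphic for $\operatorname{Im}z\ge0$. Shifting the contour in the direction of $b$ gives
\[
\E g(\xi)=\exp(|b|^2/2)\,\E\bigl[\exp(\ii\langle b,\xi\rangle)\,g(\xi-\ii b)\bigr].
\]
As $\langle v_m,b\rangle\ge1$ for $m\in\{j,k,l\}$, we have $|g(\xi-\ii b)|\le1$. Thus $|\psi_y'''|\le\exp(9/2)$ on $[0,\infty)$.

By \eqref{eq:resolvent}, as $y\to0$ we have $\E T_y\to\Lambda_0$ and $\E T_y^2\to-n^{-2}\sum_{j,k}J(\rho_{jk})$, where
\[
J(\rho)=\int_0^\infty\!\!\int_0^\infty\exp\Bigl(-\frac{r^2+s^2}2-\rho rs\Bigr)\,dr\,ds .
\]
Apply Taylor's formula to $\psi_y$ and let $y\to0$. Uniformly in $n$,
\[
\E e^{\ii tT}-e^{-t\sqrt{\pi/2}}=-\frac{t^2}{2n^2}\sum_{j,k}\Bigl(\frac\pi2-J(\rho_{jk})\Bigr)+O(t^3),\qquad t\ge0 .
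\]
The function $J$ is convex with $J(0)=\pi/2$ and $J(1)=1$. So $\pi/2-J(\rho)\ge(\pi/2-1)\rho$ on $[0,1]$. If $nS_1\dto V_0$, the left side tends to zero. Hence $\limsup\sigma_n^2\le Ct$ for every $t>0$, and $\sigma_n\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $q_1=4$ and $q_{m+1}=q_m^3$. Let $\epsilon_m$ be independent and equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Take the law of $2\pi\sum_m\epsilon_m/q_m\in(-\pi,\pi)$ as the spectral measure. The sum determines all the $\epsilon_m$, so this measure has no atoms and the sequence is ergodic. Its correlations are
\[
\rho_k=\prod_{m\ge1}\cos^2(\pi k/q_m)\ge0 .
\]
Let $q=q_m$ and $n=2q$. Then $1-\rho_q\le\sum_{l>m}(\pi q/q_l)^2=O(n^{-4})$. With probability tending to one as $m\to\infty$,
\[
\max_{i\le q}|X_{i+q}-X_i|\le n^{-3/2}<\min_{i\le q}|X_i| .
\]
On this event $X_i$ and $X_{i+q}$ have the same sign for all $i\le q$. So $S_p>0$ for even $p$, which excludes the symmetric limit $U_p$. On the same event, $0<nS_\infty\le t$ forces $0<X_i\le t/n+n^{-3/2}$ for some $i\le q$. Therefore $\Pb(0<nS_\infty\le t)\le t\phi(0)/2+o(1)$. For small $t$ this is less than $1-e^{-t\phi(0)}$, which excludes the limit $U_\infty$.
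\end{proof}

\end{document}
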